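# Limit Theorems at the Splitting Time for Bayesian Neural Networks trained with Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer Bayesian neural networks whose $N$ neurons start at, or within $N^{-1/2}$ of, a common value such as the prior. Three variational training schemes are known to share a Law of Large Numbers: the idealized scheme, Bayes-by-Backprop and Minimal VI. The first two also share a Central Limit Theorem. From such an initialization, however, the common limit is a network with a single neuron. When its final state is unstable, we prove a second Law of Large Numbers at the time, of order $\log N$, at which the network leaves that state. The comparison between the schemes is then reversed. Bayes-by-Backprop never has the limit of the idealized scheme. Minimal VI has it if and only if an explicit nondegeneracy condition holds, and otherwise its limit is random. At a nondegenerate one-neuron minimum with a single fastest splitting direction, we also prove a Central Limit Theorem. The fluctuations are of order $\sqrt{\log N/N}$ and consist of one Gaussian time shift, whose variance we compute.

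## 1 Introduction

A Bayesian neural network carries a probability distribution on its weights, and so returns an uncertainty with each prediction. Variational inference replaces the intractable posterior by a product of Gaussians, fitted by stochastic gradient descent (SGD) on the evidence lower bound (ELBO). The gradient of the ELBO contains Gaussian integrals. The *idealized* scheme (Id) computes them exactly. *Bayes-by-Backprop* (BbB) [BCKW15] estimates them with one Gaussian vector per neuron. *Minimal VI* (MiVI) [DH+23] uses two Gaussian vectors shared by all the neurons.

For two-layer networks, Descours, Huix, Guillin, Michel, Moulines and Nectoux proved that the three schemes obey the same Law of Large Numbers (LLN) [DH+23]. They then proved a Central Limit Theorem (CLT) in which Id and BbB coincide, while MiVI is driven by a larger noise [DH+24]. This suggests that BbB is a faithful implementation of the idealized scheme and MiVI a rougher one.

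These theorems concern bounded times and an initial law independent of the width $N$. Yet the natural Bayesian starting point is the prior, where all neurons are equal. Likewise, the usual rule of Glorot and Bengio [GB10] draws the weights adjacent to a layer of $N$ neurons at scale $N^{-1/2}$. In both cases the mean-field limit is a Dirac mass at all times, and it does not tell how the neurons come to differ. We ask whether the three schemes remain interchangeable when this happens. Assuming that the one-neuron dynamics settles at a state which is unstable under splitting, we obtain the following results.

- We prove a second LLN around the time $\log N/(2\lambda)$, where $\lambda$ is the rate of instability (Theorem 1). The limit solves the mean-field equation on the whole real line and is selected by an explicit probability measure, its *seed law*.
- We show that the limit of BbB always differs from that of Id. Under a necessary and sufficient condition, MiVI follows Id, and does so neuron by neuron. The scale $N^{-1/2}$ is sharp: for initial spreads that vanish more slowly, the three limits agree (Corollary 1).
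- We prove a CLT in the same time window (Theorem 2). Its normalization is $\sqrt{N/\log N}$ instead of $\sqrt N$, and its limit has rank one.
- We treat two examples. In one, the three limits are respectively constant, deterministic and random. In the other, only BbB ever improves on the prior.

Section 2 describes the model and the assumptions. The results are stated in Section 3 and illustrated in Section 4. The proofs are in the appendices.

**Related works.** Fluctuations of wide networks at fixed times have been studied further in [DG+26, DL26], and MiVI has been adapted to convolutional networks in [SL+26]. The long-time results of [GWB25, GB26, GNS26] give conditions under which a finite network stays close to its mean-field limit. The preprint [Pre26] exhibits atomic initial laws for which amplified sampling fluctuations make finite and infinite networks train at different speeds. Here we identify the limit that replaces the mean-field one, its dependence on the gradient estimator, and the fluctuations around it.

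Plateaus caused by identical neurons are classical, as is their logarithmic length [BRW96]. The matrix that decides their stability appears in [FA00] and is called the splitting matrix in [LWW19]. In fixed dimension, small noise near an unstable equilibrium acts after a logarithmic delay as a random initial condition [Kif81, Bak08, BCHK18]. Our seeds extend this idea to a number of unstable directions proportional to $N$, where shared and independent noises act differently. The iteration in Lemma 2 adapts the method of Grenier [Gre00], which was applied to mean-field particle systems in [BPA25].

## 2 Setting and known mean-field limit

### 2.1 Variational family and objective

The network is $x\mapsto\frac1N\sum_{i=1}^N\mathsf s(w^i,x)$ with $w^i\in\mathbf R^d$, and the data $(x,y)$ have law $\pi$. Each weight has prior $\mathcal N(m_0,\sigma_0^2I_d)$ and variational law $\mathcal N(m,g(\rho)^2I_d)$, where $\theta=(m,\rho)\in\mathbf R^{d+1}$ and $g(\rho)=\log(1+e^\rho)$. With $\gamma=\mathcal N(0,I_d)$, set
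$$\phi(\theta,z,x)=\mathsf s(m+g(\rho)z,x),\qquad H(\theta,x)=\int\phi(\theta,z,x)\,\gamma(\mathrm dz).$$
The Kullback–Leibler divergence of one neuron from its prior is
$$K(\theta)=\frac{|m-m_0|^2}{2\sigma_0^2}+\frac d2\Big(\frac{g(\rho)^2}{\sigma_0^2}-1\Big)-d\log\frac{g(\rho)}{\sigma_0}.$$
Its derivatives of order at least two are bounded. Define
$$\mathscr J(\mu)=\tfrac12\mathbf E_\pi\big[(\langle H(\cdot,x),\mu\rangle-y)^2\big]+\langle K,\mu\rangle,\qquad V_\mu(\theta)=\mathbf E_\pi\big[(\langle H(\cdot,x),\mu\rangle-y)H(\theta,x)\big]+K(\theta).\tag{1}$$
Up to $O(1/N)$, the regularized ELBO of [DH+24], averaged over the data, is $-\mathscr J$ evaluated at the empirical measure of the parameters.

### 2.2 The three algorithms

Let $\omega_k=(x_k,y_k,Z_k^1,\dots,Z_k^N)$, $k\ge0$, be i.i.d. with law $\pi\otimes\gamma^{\otimes N}$, and let $\kappa>0$. The schemes read
$$\theta^i_{k+1}=\theta^i_k-\frac\kappa N\Big[\frac1N\sum_{j=1}^N\mathsf u^j_k(\theta^j_k)\,\mathsf w^i_k(\theta^i_k)+\nabla K(\theta^i_k)\Big],\tag{2}$$
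with the following choices, where gradients are taken in $\theta$.

| | $\mathsf u^j_k(\theta)$ | $\mathsf w^i_k(\theta)$ |
|---|---|---|
| Id | $H(\theta,x_k)-y_k$ | $\nabla H(\theta,x_k)$ |
| BbB | $\phi(\theta,Z^j_k,x_k)-y_k$ | $\nabla\phi(\theta,Z^i_k,x_k)$ |
| MiVI | $\phi(\theta,Z^1_k,x_k)-y_k$ | $\nabla\phi(\theta,Z^2_k,x_k)$ |

For Id, the bracket in (2) also contains $\frac1N\operatorname{Cov}_\gamma\big(\phi(\theta^i_k,\cdot,x_k),\nabla\phi(\theta^i_k,\cdot,x_k)\big)$. We write $\mu^N_t=\frac1N\sum_i\delta_{\theta^i_{\lfloor Nt\rfloor}}$, and $(\mathcal P_p,\mathsf W_p)$ for the Wasserstein space of order $p$ over $\mathbf R^{d+1}$.

### 2.3 Mean-field limit and assumptions

The common limit found in [DH+23] solves
$$\partial_t\mu_t=\kappa\operatorname{div}(\mu_t\nabla V_{\mu_t}).\tag{3}$$
By a solution we mean the law of $X_t$, where $\dot X_t=-\kappa\nabla V_{\mathrm{Law}(X_t)}(X_t)$. This is a globally Lipschitz equation in $L^2$.

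The solution started from $\delta_{\theta_\circ}$ is $\delta_{\vartheta(t)}$, where $\dot\vartheta=-\kappa\nabla J(\vartheta)$, $\vartheta(0)=\theta_\circ$ and $J(\theta)=\mathscr J(\delta_\theta)$. With $r_\theta=H(\theta,x)-y$, put
$$S(\theta)=\nabla^2K(\theta)+\mathbf E_\pi[r_\theta\nabla^2H],\qquad G(\theta)=\mathbf E_\pi[\nabla H\,\nabla H^T],\qquad A=S+G=\nabla^2J.\tag{4}$$
The splitting matrix $S$ governs small differences between neurons, while $A$ governs their average. The following assumptions are denoted by **A**.

**A1.** The law $\pi$ has compact support. The function $\mathsf s$ is measurable and smooth in $w$. It is bounded, as are all its derivatives in $w$.

**A2.** $\theta^i_0=\theta_\circ+\varepsilon_N\xi^i$, where the $\xi^i$ are i.i.d. and independent of the $\omega_k$, with a fixed centered law having all moments. Either $\varepsilon_N=N^{-1/2}$, and we set $\iota=1$, or $\varepsilon_N\to0$ with $\sqrt N\varepsilon_N\to\infty$, and we set $\iota=0$.

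**A3.** $\vartheta(t)$ converges exponentially fast to some $\theta_*$, and the smallest eigenvalue $-\lambda$ of $\kappa S(\theta_*)$ is negative.

The choice $\xi^i=0$, $\iota=1$ gives identical neurons. The convergence in **A3** is automatic if $J$ is a Morse function, or if $\theta_\circ$ is a critical point of $J$. We write $S_*,G_*,A_*$ for the values at $\theta_*$, and call
$$T_N=\lambda^{-1}\log(1/\varepsilon_N)$$
the *splitting time*.

## 3 Main results: a second Law of Large Numbers and its Central Limit Theorem

Let $\mathcal E=\ker(\kappa S_*+\lambda)$ and $\mathcal E_0=\ker(\kappa A_*+\lambda)$. Since $\kappa S_*+\lambda$ and $G_*$ are positive semidefinite, $\mathcal E_0=\mathcal E\cap\ker G_*$. In particular, $\mathcal E_0=\{0\}$ whenever $\theta_*$ is a local minimum of $J$ or $G_*$ is invertible.

**Definition 1.** A *seed law* is a probability measure on $\mathcal E$ with moments of all orders and with mean in $\mathcal E_0$.

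**Proposition 1.** *Assume **A** and let $\varrho$ be a seed law. Start (3) at time $-l$ from the image of $\varrho$ under $z\mapsto\theta_*+e^{-\lambda l}z$. As $l\to\infty$, this solution converges, at each time and in each $\mathcal P_p$, to a solution $(\mathfrak m_t[\varrho])_{t\in\mathbf R}$. The map $\varrho\mapsto\mathfrak m[\varrho]$ is injective, and $\mathfrak m_t[\varrho]$ has no atom if $\varrho$ has none. The function $t\mapsto\mathscr J(\mathfrak m_t[\varrho])$ is nonincreasing, and*
$$\mathscr J(\mathfrak m_t[\varrho])=J(\theta_*)-\frac{\lambda}{2\kappa}e^{2\lambda t}\int|z|^2\varrho(\mathrm dz)+O(e^{3\lambda t}),\qquad t\to-\infty.\tag{5}$$

We now describe the seed law that each scheme selects. Let $\Phi(t,s)$ and $\Psi(t,s)$ be the propagators of $\dot z=-\kappa S(\vartheta(t))z$ and $\dot z=-\kappa A(\vartheta(t))z$. By Lemma 1 below, the limits
$$P(s)=\lim_{t\to\infty}e^{-\lambda t}\Phi(t,s),\qquad P_0(s)=\lim_{t\to\infty}e^{-\lambda t}\Psi(t,s)\tag{6}$$
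exist and have their ranges in $\mathcal E$ and $\mathcal E_0$. Set $\Gamma(\theta)=\mathbf E_\pi[r_\theta^2\operatorname{Cov}_\gamma(\nabla\phi(\theta,\cdot,x))]$ and
$$\Sigma(\theta)=\begin{cases}\operatorname{Cov}\big(r_\theta\nabla H(\theta,x)\big)&\text{for Id and BbB},\\ \operatorname{Cov}\big((\phi(\theta,Z^1,x)-y)\nabla\phi(\theta,Z^2,x)\big)&\text{for MiVI}.\end{cases}$$
Let $\zeta_{\rm com}$ be a centered Gaussian vector with covariance $\kappa^2\int_0^\infty P_0(s)\Sigma(\vartheta(s))P_0(s)^T\mathrm ds$. For BbB, let $\zeta_{\rm ind}$ be a centered Gaussian vector with covariance $\kappa^2\int_0^\infty P(s)\Gamma(\vartheta(s))P(s)^T\mathrm ds$. For Id and MiVI, let $\zeta_{\rm ind}=0$. We take $\xi^1$, $\zeta_{\rm com}$ and $\zeta_{\rm ind}$ independent.

**Theorem 1.** *Assume **A**. For each scheme, each $T>0$ and each $p\ge2$, the process $(\mu^N_{T_N+t})_{|t|\le T}$ converges in distribution in the Skorokhod space $\mathcal D([-T,T],\mathcal P_p)$ to $(\mathfrak m_t[\varrho])_{|t|\le T}$, where*
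$$\varrho=\mathrm{Law}\big(P(0)\xi^1+\iota\,\zeta_{\rm ind}+\iota\,\zeta_{\rm com}\ \big|\ \zeta_{\rm com}\big).\tag{7}$$

**Corollary 1.** *Assume **A**. If $\iota=0$, the three schemes have the same limit. If $\iota=1$, the following holds.*

1. *The limit of BbB has no atom, and its law differs from those of the other two limits.*
2. *If $\mathcal E_0=\{0\}$, the three limits are deterministic, and those of Id and MiVI coincide. When these two schemes start from the same $\xi^i$, their values of $\theta^i_{\lfloor N(T_N+t)\rfloor}$ differ by $o(1)$ in $L^p$, uniformly in $i$.*
3. *If $\mathcal E_0\ne\{0\}$, the three limit laws are distinct, and the limit of MiVI is random.*

No ellipticity of the Monte Carlo noise is assumed: it follows from the instability (Lemma 6). By (5), in case 2 the ELBO of BbB leaves the plateau strictly ahead of the other two. Shifting $\mathfrak m[\varrho]$ in time amounts to dilating $\varrho$. For bounded $\xi^1$, only BbB has a seed law with unbounded support, so its limit is not even a time shift of the others.

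We turn to the fluctuations. Suppose that $A_*$ is positive definite and that $\mathcal E=\mathbf Rv$ with $|v|=1$. Define
$$\ell=\nabla_\theta\big(v^TS(\theta)v\big)\big|_{\theta=\theta_*},\qquad\mathfrak D=\partial_v^2-(A_*^{-1}\ell)\cdot\nabla_\theta,$$
$$\mathscr Q_k=\begin{cases}(H(\theta_*,x_k)-y_k)\,\mathfrak DH(\theta_*,x_k)&\text{for Id and BbB},\\ (\phi(\theta_*,Z^1_k,x_k)-y_k)\,\mathfrak D\phi(\theta_*,Z^2_k,x_k)&\text{for MiVI},\end{cases}$$
$$\tau_N=-\frac{\kappa}{\lambda N}\sum_{0\le k<NT_N}(\mathscr Q_k-\mathbf E\mathscr Q_k),\qquad\varsigma^2=\frac{\kappa^2}{2\lambda^3}\operatorname{Var}(\mathscr Q_0).$$

**Theorem 2.** *Assume **A**, with $\varepsilon_N=N^{-1/2}$, $A_*$ positive definite and $\dim\mathcal E=1$. Let $\mathfrak m$ be the limit of the scheme in Theorem 1. For all $t\in\mathbf R$ and $f\in\mathcal C_b^\infty(\mathbf R^{d+1})$,*
$$\operatorname{Var}\Big(\langle f,\mu^N_{T_N+t}\rangle-\tau_N\,\partial_t\langle f,\mathfrak m_t\rangle\Big)=o\Big(\frac{\log N}N\Big).\tag{8}$$
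*Consequently, jointly for finitely many pairs $(t,f)$ and with a single standard Gaussian variable $\mathcal Z$,*
$$\sqrt{\frac N{\log N}}\Big(\langle f,\mu^N_{T_N+t}\rangle-\mathbf E\langle f,\mu^N_{T_N+t}\rangle\Big)\xrightarrow[N\to\infty]{\mathscr L}\varsigma\,\mathcal Z\,\partial_t\langle f,\mathfrak m_t\rangle .$$

The ordering found in [DH+24] survives in the time shift: conditioning on the data gives $\varsigma_{\rm Id}=\varsigma_{\rm BbB}\le\varsigma_{\rm MiVI}$. Thus MiVI travels the same path as Id with a noisier clock, while BbB travels another path with the same clock noise.

The choice $f=H(\cdot,x)$ gives the predictive mean. When the limit above is not zero, its variance from run to run has order $\log N/N$. This exceeds the variance $O(1/N)$ of the network output under the variational posterior.

Gronwall's lemma alone loses a power of $N$ over a time $T_N$. We replace it by a stability lemma whose constants do not depend on the length of the time interval (Appendix A). Theorem 1 follows by extracting a seed from the early iterations (Appendix B). For Theorem 2 we compute the influence of each iteration on the final state, and find that almost all of them act as a time shift (Appendix C).

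## 4 Examples

In both examples $m_0=0$, $\iota=1$, and $\theta_\circ$ is the parameter of the prior.

**Three different limits.** Let $\mathsf s(w,x)=\tanh(w_{\rm out})\tanh(w_{\rm in}\cdot x)$, a bounded version of the network simulated in [DH+24]. The function $H$ is a product of two factors which vanish on $\{m=0\}$. Hence $H$ and $\nabla H$ vanish at $\theta_\circ$, so $\theta_*=\theta_\circ$ and $G_*=0$. Put
$$\psi(\sigma)=\mathbf E\tanh'(\sigma\mathcal Z),\qquad c=\psi(\sigma_0)\,\mathbf E_\pi[y\,\psi(\sigma_0|x|)\,x].$$
The matrix $S_*$ is block diagonal. Its $\rho$-block is positive, and its $m$-block is
$$\sigma_0^{-2}I_d-\begin{pmatrix}0&c^T\\c&0\end{pmatrix}.$$
So **A3** holds when $|c|>\sigma_0^{-2}$, and then $\mathcal E_0=\mathcal E$ is a line. For Id and BbB, $\Sigma(\theta_*)=0$.

With $\xi^i=0$, the limit of Id stays at the prior, the limit of BbB is deterministic and has no atom, and the limit of MiVI is a random Dirac mass. For every law of $\xi^i$, (5) shows that the limiting ELBO curve of MiVI is random.

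**Only Bayes-by-Backprop learns.** Let $d=1$, $\sigma_0=1$ and $\mathsf s(w,x)=L\cos(wx)$ with $L>2e$. Let $x$ be uniform on $\{1,2\}$. Then $H(\theta,x)=Lh_x(\theta)$, where $h_x=\cos(mx)e^{-g(\rho)^2x^2/2}$. With $q=e^{-1/2}$, the prior gives $h^\circ=(q,q^4)$. Let $\mathsf n=(-4q^3,1)$, and let $y$ be $L(h^\circ_x+\mathsf n_x/12)$ plus an independent, centered, bounded and nonzero noise.

Since $\cos2m\le\cos^4m$, we have $h_2\le h_1^4$. As $|h_1|\le1$,
$$\mathsf n\cdot(h-h^\circ)\le h_1^4-q^4-4q^3(h_1-q)\le6(h_1-q)^2 .$$
Therefore
$$J(\theta)-J(\theta_\circ)=\tfrac{L^2}4\big(|h-h^\circ|^2-\tfrac16\mathsf n\cdot(h-h^\circ)\big)+K(\theta)\ge K(\theta).$$
So the prior is the unique minimizer of $J$, and $A_*$ is positive definite. On the other hand $V_{\delta_{\theta_\circ}}=K-\frac{L^2}{24}\mathsf n\cdot h$, whence
$$S_*=\operatorname{diag}\Big(1,\ g'(\rho_\circ)^2\big(2-\tfrac{L^2}{2e^2}\big)\Big).$$
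Both theorems apply. The function $\mathsf n\cdot h$ has zero gradient at $\theta_\circ$ and a nonzero second derivative in $\rho$. Thus $\mathfrak DH(\theta_*,\cdot)\not\equiv0$, and the label noise gives $\varsigma>0$.

Take $\xi^i=0$. Under Id and MiVI the neurons stay equal, so $\mathscr J(\mu_t^N)\ge J(\theta_\circ)$ for all $N$ and all $t$. Under BbB, $\mathscr J(\mu^N_{T_N+t})$ converges in probability to a value strictly below $J(\theta_\circ)$, for every $t$.

## 5 Conclusion

From the prior, or within $N^{-1/2}$ of a common starting point, the gradient estimator decides which solution of the mean-field equation the network follows. The independent noise of Bayes-by-Backprop is invisible in the CLT at fixed times, yet it changes the limit at the splitting time. The shared noise of Minimal VI is visible in that CLT, yet it changes the limit only when $\mathcal E_0\ne\{0\}$. We have not determined the behavior of $\mathfrak m_t[\varrho]$ as $t\to+\infty$, nor the fluctuations outside the hypotheses of Theorem 2.

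## A Preliminary estimates and proof of Proposition 1

Throughout the appendices **A** holds, $T>0$ is fixed, $p\ge2$ and $N$ is large. Constants $C$ may depend on $p$ and $T$, but not on $N$ or on time indices.

### A.1 Notation and linearization

A *configuration* is a random vector $X=(X^1,\dots,X^N)$ with $X^i\in\mathbf R^{d+1}$. Functions and matrices act on it neuron by neuron, and a bar denotes the average over the neurons. A vector of $\mathbf R^{d+1}$ is identified with a *constant* configuration. We set $\|X\|_p=\max_i\|X^i\|_{L^p}$, and $X=O(\delta)$ means that $\|X\|_p\le C_p\delta$ for every $p$. Martingales refer to the filtration $\mathcal F_k=\sigma(\xi,\omega_0,\dots,\omega_{k-1})$.

Let $b(X)=-\kappa\nabla K(X)-\kappa\int\big(\overline{H(X,x)}-y\big)\nabla H(X,x)\,\pi(\mathrm dx,\mathrm dy)$. Each scheme can be written
$$\theta_{k+1}=\theta_k+\tfrac1NB_k(\theta_k),\qquad B_k=b+M_k+\tfrac1N\mathsf e.\tag{9}$$
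Here the random map $M_k$ depends only on $\omega_k$ and is centered. The function $\mathsf e$ is $-\kappa\mathbf E_\pi\operatorname{Cov}_\gamma(\phi,\nabla\phi)$ for Id and BbB, and $0$ for MiVI. It is bounded, as are its derivatives.

The derivatives of $\phi$ in $\theta$ are bounded by polynomials in $|z|$, uniformly in $(\theta,x)$. The inequalities of Hölder and Minkowski therefore give
$$\|D^rb(X)[\Delta_1,\dots,\Delta_r]\|_p\le C\prod_{l=1}^r\|\Delta_l\|_{rp},\qquad\|D^rM_k(X)[\Delta_1,\dots,\Delta_r]\|_p\le C\prod_{l=1}^r\|\Delta_l\|_{rp}.\tag{10}$$
The first bound holds for $1\le r\le3$. The second holds for $0\le r\le2$ when $(X,\Delta_1,\dots,\Delta_r)$ is independent of $\omega_k$, by integrating over $\omega_k$ first.

For $X$ independent of $\omega_k$, we also have
$$M_k^{\rm BbB}(X)=M_k^{\rm Id}(X)+M_k^{\rm ind}(X)+M_k'(X),\tag{11}$$
$$M^{\rm ind}_k(X)^i=-\kappa\big(\overline{H(X,x_k)}-y_k\big)\big(\nabla\phi(X^i,Z_k^i,x_k)-\nabla H(X^i,x_k)\big).$$
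The remainder $M'_k=-\kappa\,\overline{(\phi-H)}\,\nabla\phi+\frac\kappa N\operatorname{Cov}_\gamma(\phi,\nabla\phi)$ is centered. Since the $Z_k^i$ are independent, both $M_k'(X)$ and $\overline{M_k^{\rm ind}(X)}$ are $O(N^{-1/2})$.

At a constant configuration $\theta$, we have $b(\theta)=-\kappa\nabla J(\theta)$ and
$$Db(\theta)X=-\kappa S(\theta)(X-\bar X)-\kappa A(\theta)\bar X .$$
Write $\mathcal L=Db(\theta_*)$. The propagator of $Db(\vartheta(t))$ is $\mathcal U(t,s)X=\Phi(t,s)(X-\bar X)+\Psi(t,s)\bar X$. Similarly, set $\mathcal U_\infty(s)X=P(s)(X-\bar X)+P_0(s)\bar X$.

**Lemma 1.** *The limits (6) exist and have their ranges in $\mathcal E$ and $\mathcal E_0$. As $s\to\infty$, $e^{\lambda s}P(s)$ and $e^{\lambda s}P_0(s)$ tend to the orthogonal projections on these spaces. There is $\alpha\in(0,\lambda/4]$ such that $|\vartheta(t)-\theta_*|\le Ce^{-\alpha t}$ and, in operator norm, for $t\ge s\ge0$,*
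$$\begin{gathered}\|\mathcal U(t,s)\|\le Ce^{\lambda(t-s)},\qquad\|\mathcal U(t,s)-e^{(t-s)\mathcal L}\|\le Ce^{-\alpha s}e^{\lambda(t-s)},\\ \|e^{-\lambda t}\mathcal U(t,s)-\mathcal U_\infty(s)\|\le Ce^{-\lambda s-\alpha(t-s)}.\end{gathered}\tag{12}$$

*Proof.* The symmetric matrix $-\kappa S(\vartheta(t))$ is at most $\lambda+C|\vartheta(t)-\theta_*|$, so $|\Phi(t,s)|\le Ce^{\lambda(t-s)}$. The matrices $\Pi_u=e^{-u(\kappa S_*+\lambda)}$ converge exponentially fast to the orthogonal projection on $\mathcal E$. Duhamel's formula reads
$$e^{-\lambda t}\Phi(t,s)=e^{-\lambda s}\Pi_{t-s}-\kappa\int_s^t\Pi_{t-u}\big(S(\vartheta(u))-S_*\big)e^{-\lambda u}\Phi(u,s)\,\mathrm du .$$
The factor to the right of $\Pi_{t-u}$ is bounded by $Ce^{-\lambda s}|\vartheta(u)-\theta_*|$. All the claims on $\Phi$ follow, for $\alpha$ small enough. The same argument applies to $\Psi$, because $A\ge S$. ∎

### A.2 A stability lemma

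Consider processes indexed by a finite set or a compact interval, and a weight $a_t\in(0,e^{\lambda T}]$. For $\beta\ge3/4$, set $[X]_{p,\beta}=\sup_ta_t^{-\beta}\|X_t\|_p$. Let $\mathcal K$ act on a vector space of processes on which all these norms are finite. We consider two conditions.

- **(K1)** For all $p$ and $\beta$: $\ [\mathcal KX-\mathcal KY]_{p,\beta+3/4}\le C_{p,\beta}\big(1+[X]_{2p,3/4}+[Y]_{2p,3/4}\big)[X-Y]_{2p,\beta}$.
- **(K2)** For each $p$ there is $\beta_p$ such that $[\mathcal KX-\mathcal KY]_{p,\beta}\le\frac12[X-Y]_{p,\beta}$ for all $\beta\ge\beta_p$.

**Lemma 2.** *Assume (K1) and (K2). For all $p$ and $\beta$ there is $q$ with the following property. If $X-\mathcal KX=Y-\mathcal KY+R$ and $[Y]_{q,3/4}+[R]_{q,\beta}\le c$, then*
$$[X-Y]_{p,\beta}\le C[R]_{q,\beta},$$
*where $C$ depends only on $p,\beta,c,\lambda T$ and the constants in (K1) and (K2). If $\mathcal K$ is linear, $C$ does not depend on $c$.*

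*Proof.* Choose an integer $L\ge0$ with $\beta'=\beta+3L/4\ge\beta_p$, and let $q=2^Lp$. Define $Y^0=Y$ and $Y^{l+1}=Y-\mathcal KY+R+\mathcal KY^l$. Then $Y^1-Y^0=R$ and $Y^{l+1}-Y^l=\mathcal KY^l-\mathcal KY^{l-1}$. By induction, (K1) gives
$$[Y^{l+1}-Y^l]_{2^{-l}q,\ \beta+3l/4}\le C[R]_{q,\beta},\qquad0\le l\le L.$$
Indeed, at step $l$ the previous bounds control $Y^l$ and $Y^{l-1}$ in the norm $[\cdot]_{2^{1-l}q,\,3/4}$. Next,
$$X-Y^L=\mathcal KX-\mathcal KY^L+Y^{L+1}-Y^L,$$
so (K2) gives $[X-Y^L]_{p,\beta'}\le2[Y^{L+1}-Y^L]_{p,\beta'}$. Since the weight is bounded above, adding these estimates proves the claim. For linear $\mathcal K$, apply it to the pair $(X-Y,0)$ after rescaling. ∎

### A.3 Proof of Proposition 1

The formula for $b$ makes sense for a random variable $X$ on any probability space, the bar being the conditional expectation given a fixed σ-algebra. The first bound in (10) then holds for $L^p$ norms. Call $\zeta$ a *seed* if it has all moments and $\mathcal L\zeta=\lambda\zeta$. The latter condition means that $\zeta\in\mathcal E$ and $\bar\zeta\in\mathcal E_0$.

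Let $Q(X)=b(\theta_*+X)-\mathcal LX$. Then $Q(0)=0$ and
$$\|Q(X)-Q(Y)\|_p\le C\min\big\{\|X-Y\|_p,\ (\|X\|_{2p}+\|Y\|_{2p})\|X-Y\|_{2p}\big\}.$$
On $[-l,T]$, take $a_t=e^{\lambda t}$ and $\mathcal KX_t=\int_{-l}^te^{(t-s)\mathcal L}Q(X_s)\,\mathrm ds$. For $\beta>1$ we have $\int_{-l}^te^{\lambda(t-s)}a_s^\beta\,\mathrm ds\le a_t^\beta/(\lambda(\beta-1))$. Hence (K1) and (K2) hold uniformly in $l$.

Let $X^l$ solve $\dot X=b(\theta_*+X)$ with $X^l_{-l}=e^{-\lambda l}\zeta$. Then $X^l-\mathcal KX^l=a\zeta$. Lemma 2 with $Y=0$ gives $[X^l]_{p,1}\le C$ for every $p$, and therefore $[X^l-a\zeta]_{p,2}\le C$.

For $l'>l$, compare $X^{l'}$ and $X^l$ on $[-l,T]$. Here $R_t=e^{(t+l)\mathcal L}(X^{l'}_{-l}-X^l_{-l})$ satisfies $[R]_{q,1}\le Ce^{-\lambda l}$. By Lemma 2, $X^l$ converges to a solution $\Theta[\zeta]$ defined on $\mathbf R$. Applying the lemma also to two different seeds, we get, for $t\le T$,
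$$\|\Theta_t[\zeta]-e^{\lambda t}\zeta\|_p\le Ce^{2\lambda t},\qquad\|\Theta_t[\zeta]-\Theta_t[\zeta']\|_p\le Ce^{\lambda t}\|\zeta-\zeta'\|_q.\tag{13}$$
Here $q=q(p)$, and $C$ depends on the seeds only through a bound on their $L^q$ norms.

Take the trivial σ-algebra and $\zeta\sim\varrho$. Then $\mathfrak m_t[\varrho]=\mathrm{Law}(\theta_*+\Theta_t[\zeta])$ is the required limit. By (13), $\zeta=\lim_{t\to-\infty}e^{-\lambda t}\Theta_t[\zeta]$, which gives injectivity. The flow of the Lipschitz field $-\kappa\nabla V_{\mathfrak m_t}$ is bijective. So if $\Theta_t$ is constant on an event, then every $\Theta_s$, and hence $\zeta$, is constant on it. This proves the claim on atoms. Finally,
$$\frac{\mathrm d}{\mathrm dt}\mathscr J(\mathfrak m_t)=-\kappa^{-1}\|b(\theta_*+\Theta_t)\|_2^2,\qquad b(\theta_*+\Theta_t)=\lambda e^{\lambda t}\zeta+O(e^{2\lambda t}),$$
which gives the monotonicity and (5). ∎

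We shall use two consequences of this construction.

- By (13) and optimal coupling, $\varrho\mapsto\mathfrak m[\varrho]$ is continuous from the seed laws, endowed with $\mathsf W_q$, to $\mathcal C([-T,T],\mathcal P_p)$.
- A configuration is a random variable on $\Omega\times\{1,\dots,N\}$, whose $L^p$ norm equals $\|\cdot\|_p$ when it is exchangeable. So (13) applies to exchangeable seed configurations, uniformly in $N$. If such a $\zeta$ has empirical measure $\varrho^N$, then $\theta_*+\Theta_t[\zeta]$ has empirical measure $\mathfrak m_t[\varrho^N]$.

## B Law of Large Numbers: proof of Theorem 1

Set $t_k=k/N$, $\vartheta_k=\vartheta(t_k)$, $\mathcal U_{j,k}=\mathcal U(t_j,t_k)$ and $a_k=\varepsilon_Ne^{\lambda t_k}$. For $t_k\le T_N+T$, we have $N^{-1/2}e^{\lambda t_k}\le a_k\le e^{\lambda T}$.

Given a starting index $k_0$, let $\mathcal I[h]_j=\frac1N\sum_{k_0\le k<j}\mathcal U_{j,k+1}h_k$. By (12),
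$$\|\mathcal I[h]_j\|_p\le\frac{Ca_j}N\sum_{k_0\le k<j}\frac{\|h_k\|_p}{a_k},\qquad\|\mathcal I[h]_j\|_p\le\frac{Ca_j}N\Big(\sum_{k_0\le k<j}\frac{\|h_k\|_p^2}{a_k^2}\Big)^{1/2}.\tag{14}$$
The second bound is for martingale differences $h_k$, and follows from Burkholder's inequality. Summing geometric series and using $1/N\le a_k^2$, we obtain three rules.

- **(I1)** $[\mathcal Ih]_{p,\beta}\le\frac C{\beta-1}[h]_{p,\beta}$ for $\beta>1$.
- **(I2)** $[\mathcal Ih]_{p,\beta+1}\le C[h]_{p,\beta}$ for martingale differences and $\beta\ge3/4$.
- **(I3)** If $h_k$ is an $O(1)$ martingale difference plus an $O(1/N)$ term, then $\mathcal I[h]_j=O(a_je^{-\lambda t_{k_0}})$.

Let $Q_k(X)=b(\vartheta_k+X)-b(\vartheta_k)-N(\mathcal U_{k+1,k}-I)X$. Since $N(\mathcal U_{k+1,k}-I)=Db(\vartheta_k)+O(1/N)$, (10) gives
$$\|DQ_k(X)\Delta\|_p\le C\min\big\{\|\Delta\|_p,\ (N^{-1}+\|X\|_{2p})\|\Delta\|_{2p}\big\}.\tag{15}$$
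By (I1), the operator $\mathcal KX=\mathcal I[Q(X)]$ satisfies (K1) and (K2), uniformly in $N$ and $k_0$. The deviation $X_k=\theta_k-\vartheta_k$ satisfies
$$X_{k+1}=\mathcal U_{k+1,k}X_k+\tfrac1N\big[Q_k(X_k)+M_k(\theta_k)+O(1/N)\big].\tag{16}$$

### B.1 The seed of the algorithm

Define
$$\zeta^N=\mathcal U_\infty(0)\xi+\frac1{N\varepsilon_N}\sum_{k\ge0}\mathcal U_\infty(t_{k+1})M_k(\vartheta_k).\tag{17}$$
By Lemma 1 and Burkholder's inequality, $\zeta^N$ is an exchangeable seed and $\zeta^N=O(1)$.

**Lemma 3.** *For $t_j\le T_N+T$,*
$$X_j=O(a_j),\qquad X_j=a_j\zeta^N+O\big(a_j(a_j+e^{-\alpha t_j})\big).\tag{18}$$

*Proof.* Take $k_0=0$. By (16), $X-\mathcal KX=R$, where $R_j=\varepsilon_N\mathcal U_{j,0}\xi+\mathcal I[M(\theta)+O(1/N)]_j$. By (12) and (I3), $R_j=O(a_j)$. Lemma 2 with $Y=0$ gives the first claim.

It follows from (15) and (I1) that $\mathcal KX_j$ and $\mathcal I[O(1/N)]_j$ are $O(a_j^2)$. By (10) and (I2), so is $\mathcal I[M(\theta)-M(\vartheta)]_j$. Hence
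$$\frac{X_j}{a_j}=e^{-\lambda t_j}\mathcal U_{j,0}\xi+\frac1{N\varepsilon_N}\sum_{k<j}e^{-\lambda t_j}\mathcal U_{j,k+1}M_k(\vartheta_k)+O(a_j).$$
By (12) and Burkholder's inequality, the first two terms differ from $\zeta^N$ by at most
$$Ce^{-\alpha t_j}+\frac C{\sqrt N}\Big(\sum_{k<j}e^{-2\lambda t_k-2\alpha(t_j-t_k)}+\sum_{k\ge j}e^{-2\lambda t_k}\Big)^{1/2}\le Ce^{-\alpha t_j}.\qquad∎$$

**Lemma 4.** *Let $k_0=\lfloor NT_N/2\rfloor$. Then*
$$\max_{k_0\le j\le N(T_N+T)}\big\|\theta_j-\theta_*-\Theta_{t_j-T_N}[\zeta^N]\big\|_p\to0.\tag{19}$$

*Proof.* Let $Y_j=\Theta_{t_j-T_N}[\zeta^N]$. By (13), $Y_j=a_j\zeta^N+O(a_j^2)$. Using (10) and $b(\theta_*)=0$,
$$N(Y_{j+1}-Y_j)=b(\theta_*+Y_j)+O(a_j/N)=b(\vartheta_j+Y_j)-b(\vartheta_j)+h_j,$$
where $h_j=O\big(a_j(N^{-1}+e^{-\alpha t_j})\big)$. Thus $X-\mathcal KX=Y-\mathcal KY+R$, with
$$R_j=\mathcal U_{j,k_0}(X_{k_0}-Y_{k_0})+\mathcal I[M(\theta)+O(1/N)-h]_j .$$
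By (18), (I3) and (14), $[R]_{q,1}\le C(a_{k_0}+e^{-\alpha t_{k_0}}+T_N/N)$, which tends to $0$. We conclude by Lemma 2 and $\vartheta(t)\to\theta_*$. ∎

### B.2 Convergence of the seed and end of the proof

**Lemma 5.** *For every $q$, the empirical measure $\varrho^N$ of $\zeta^N$ converges in distribution in $\mathcal P_q$ to the measure (7).*

*Proof.* Since $\bar\xi=O(N^{-1/2})$, the first term of (17) is $P(0)\xi+O(N^{-1/2})$. The second is $O(1/(\sqrt N\varepsilon_N))$. This settles the case $\iota=0$.

Let $\iota=1$. Let $M^\circ_k$ denote $M_k^{\rm Id}$ for Id and BbB, and $M_k^{\rm MiVI}$ for MiVI. The configuration $M_k^\circ(\vartheta_k)$ is constant, with covariance $\kappa^2\Sigma(\vartheta_k)+O(1/N)$. By (11) and Burkholder's inequality,
$$\zeta^{N,i}=P(0)\xi^i+\zeta^N_{\rm com}+\zeta^{N,i}_{\rm ind}+O(N^{-1/2}),$$
$$\zeta^N_{\rm com}=\frac1{\sqrt N}\sum_kP_0(t_{k+1})M^\circ_k(\vartheta_k),\qquad\zeta^{N,i}_{\rm ind}=\frac1{\sqrt N}\sum_kP(t_{k+1})M^{\rm ind}_k(\vartheta_k)^i,$$
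the last term being present only for BbB. In each sum the terms are independent, and their third absolute moments add up to $O(N^{-1/2})$. By Lyapunov's theorem, $\zeta^N_{\rm com}$ converges in law to $\zeta_{\rm com}$.

The vectors $M_k^{\rm ind}(\vartheta_k)^1$ and $M_k^{\rm ind}(\vartheta_k)^2$ are uncorrelated, each with covariance $\kappa^2\Gamma(\vartheta_k)$. So $(\zeta_{\rm ind}^{N,1},\zeta_{\rm ind}^{N,2})$ converges in law to two independent copies of $\zeta_{\rm ind}$.

For an exchangeable array, convergence of the law of two coordinates to $\nu\otimes\nu$ implies weak convergence of the empirical measure to $\nu$, in probability [Szn91, Ch. I, Prop. 2.2]. We apply this to $P(0)\xi^i+\zeta^{N,i}_{\rm ind}$. All moments are bounded, so the convergence also holds for $\mathsf W_q$. Translating by $\zeta^N_{\rm com}$ and using Slutsky's lemma ends the proof. ∎

*Proof of Theorem 1.* By Lemma 5 and continuity, $\mathfrak m[\varrho^N]$ converges in distribution to $\mathfrak m[\varrho]$ in $\mathcal C([-T,T],\mathcal P_p)$. By (19), $\delta_N(t)=\mathsf W_p(\mu^N_{T_N+t},\mathfrak m_t[\varrho^N])$ tends to $0$ in $L^p$ for each $t$.

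Both $B_j(\theta_j)$ and $\partial_t\Theta_t[\zeta^N]$ are $O(1)$. So the oscillation of $\delta_N$ on an interval of length $\eta\ge1/N$ has $L^p$ norm at most $C\eta$. Covering $[-T,T]$ by such intervals gives $\limsup_N\|\sup_t\delta_N(t)\|_{L^p}\le C\eta^{1-1/p}$. It remains to let $\eta\to0$. ∎

### B.3 Nondegeneracy of the noise and proof of Corollary 1

**Lemma 6.** *$v^T\Gamma(\theta_*)v>0$ for every $v\in\mathcal E\setminus\{0\}$.*

*Proof.* Write $\theta_*=(m,\rho)$, $v=(v_m,v_\rho)$, $\sigma=g(\rho)$ and $\sigma'=g'(\rho)v_\rho$. Consider the affine vector field $\mathsf a(w)=v_m+\sigma'(w-m)/\sigma$. Then
$$\partial_v\phi(\theta_*,z,x)=(\mathsf a\cdot\nabla_w\mathsf s)(m+\sigma z,x).$$
Suppose that $v^T\Gamma(\theta_*)v=0$. For almost every $(x,y)$ with $r_{\theta_*}\ne0$, the function $\mathsf a\cdot\nabla_w\mathsf s(\cdot,x)$ is then constant. The constant is zero, because $\mathsf s$ is bounded and the flow of $\mathsf a$ is complete.

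For small $u$, let $\theta(u)$ be the parameter with mean $m+uv_m$ and standard deviation $\sigma+u\sigma'$, so that $\theta'(0)=v$. The line $w(u)=m+\sigma z+u(v_m+\sigma'z)$ satisfies $\mathsf a(w(u))=(1+u\sigma'/\sigma)w'(u)$. Hence $\mathsf s(w(u),x)$, and so $H(\theta(u),x)$, does not depend on $u$ for these data.

It follows that $V_{\delta_{\theta_*}}-K$ is constant along $\theta(u)$. At $\theta_*$, the function $V_{\delta_{\theta_*}}$ has zero gradient and Hessian $S_*$. Therefore
$$v^TS_*v=\frac{\mathrm d^2}{\mathrm du^2}K(\theta(u))\Big|_{u=0}=\frac{|v_m|^2}{\sigma_0^2}+d\,\sigma'^2\Big(\frac1{\sigma_0^2}+\frac1{\sigma^2}\Big)>0,$$
which contradicts $\kappa S_*v=-\lambda v$. ∎

*Proof of Corollary 1.* The case $\iota=0$ is read from (7). Let $\iota=1$. By Proposition 1, it is enough to compare seed laws.

By Lemmas 1 and 6, $\zeta_{\rm ind}$ is nondegenerate on $\mathcal E$ for BbB. So the seed law of BbB has no atom. Its covariance, which is deterministic, exceeds that of the other two seed laws. This proves item 1.

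If $\mathcal E_0=\{0\}$, then $P_0=0$. So $\zeta_{\rm com}=0$, and $\zeta^N=P(0)(\xi-\bar\xi)$ for both Id and MiVI. Item 2 follows from (7) and (19).

Conditioning first on $(x,y,Z^2)$ and then on $(x,y)$ gives $\Sigma^{\rm MiVI}\ge\Sigma^{\rm Id}+\Gamma$. By Lemmas 1 and 6, the mean $\zeta_{\rm com}$ of $\varrho$ has a strictly larger covariance on $\mathcal E_0$ for MiVI than for Id. This proves item 3. ∎

## C Central Limit Theorem: proof of Theorem 2

Now $a_k=N^{-1/2}e^{\lambda t_k}$ and $\mathcal E_0=\{0\}$. Thus $\zeta=\zeta^N$ takes its values in $\mathbf Rv$, and $\bar\zeta=0$. Since $A_*$ is positive definite, we may decrease $\alpha$ so that
$$|\Psi(s+u,s)|+|e^{-\kappa A_*u}|+|\Pi_u-vv^T|\le Ce^{-2\alpha u},\qquad s,u\ge0.\tag{20}$$
Fix $f$ and $t\in[-T,T]$. Put $n=\lfloor N(T_N+t)\rfloor$, $F=\overline{f(\theta_n)}$ and $\dot f=\partial_t\langle f,\mathfrak m_t\rangle$.

An index $k$ is *central* if $\sqrt{T_N}\le t_k\le T_N-\sqrt{T_N}$. The notation $o(\cdot)$ refers to every norm $\|\cdot\|_p$, uniformly over central $k$ and $k<j\le n$.

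### C.1 The linearized algorithm

For $\delta\in[0,1]$ we modify the algorithm in one of two ways. Either we replace one $\xi^i$ by $\delta\xi^i$, and set $k_0=0$. Or we replace one $M_k$ by $\delta M_k$ in (9), with $k<n$, and set $k_0=k+1$. The proof that $X_j=O(a_j)$ applies unchanged, uniformly over these modifications.

Along a modified chain, consider adapted solutions of
$$\Delta_{j+1}=\Delta_j+\tfrac1N\big(DB_j(\theta_j)\Delta_j+h_j\big),\qquad k_0\le j<n.\tag{21}$$
We call $R_j=\mathcal U_{j,k_0}\Delta_{k_0}+\mathcal I[h]_j$ the *source* of $\Delta$. Then $\Delta-\mathcal K'\Delta=R$, where
$$\mathcal K'\Delta=\mathcal I\big[DQ(X)\Delta+N^{-1}D\mathsf e(\theta)\Delta+DM(\theta)\Delta\big].$$
On adapted processes, $\mathcal K'$ satisfies (K2) by (10), (15) and (I1). It satisfies (K1) by (15) and (I1) for the first two terms, and by (I2) for the third. Lemma 2 gives
$$[\Delta]_{p,\beta}\le C[R]_{q,\beta},\qquad\beta\ge3/4.\tag{22}$$

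The bound (22) also holds when $\Delta$ and $R$ are measured in the norm
$$\|\Delta\|_p^{(i)}=\max\Big(N^{-1}\|\Delta^i\|_{L^p},\ \max_{l\ne i}\|\Delta^l\|_{L^p}\Big).$$
Indeed, every operator involved is the sum of a part acting neuron by neuron and a part acting through averages. Its coefficients are bounded as before, and $\frac1N\sum_l\|\Delta^l\|_{L^p}\le2\|\Delta\|^{(i)}_p$. So (K1) and (K2) persist.

Let $\theta^{(k)}$ be the chain in which $M_k$ is replaced by $0$, and let $F_k=\overline{f(\theta^{(k)}_n)}$. Solve (21) along $\theta^{(k)}$ with $h=0$ and $\Delta_{k+1}=\Delta$, and set
$$\Lambda_k(\Delta)=\overline{\nabla f(\theta^{(k)}_n)\cdot\Delta_n}=\overline{\mathsf p_k\cdot\Delta}.$$
The second equality defines the random configuration $\mathsf p_k$. The triple $(F_k,\mathsf p_k,\theta_k)$ does not depend on $\omega_k$.

**Lemma 7.** *Replacing $\xi^i$ by $0$ changes $F$ by $O(1/N)$. For $k<n$, we have $\mathsf p_k=O(1/a_k)$, $\ \theta_j^{(k)}-\theta_j=O(a_jN^{-1/2})$, and*
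$$N(F-F_k)=\Lambda_k\big(M_k(\theta_k)\big)+O(e^{-2\lambda t_k}).\tag{23}$$

*Proof.* For the first modification, $\partial_\delta\theta$ solves (21) with $h=0$ and $\|\Delta_0\|^{(i)}_q\le CN^{-3/2}$. By (22), $\partial_\delta F=O(N^{-3/2}/a_0)=O(1/N)$.

Next, let $\Delta$ equal $Nc$ at neuron $i$ and $0$ elsewhere, where $c$ is a unit vector. Then $\|\Delta\|_q^{(i)}=1$, and (22) gives $\mathsf p_k^i\cdot c=\Lambda_k(\Delta)=O(1/a_k)$.

For the second modification, $\partial_\delta\theta$ solves (21) with $h=0$, starting from $M_k(\theta_k)/N$. Hence $\partial_\delta\theta_j=O(a_j/(Na_k))$, which gives the bound on $\theta^{(k)}-\theta$. The second derivative solves (21) from $0$, with $h_j=D^2B_j(\theta_j)[\partial_\delta\theta_j,\partial_\delta\theta_j]$. By (I1) and (22) with $\beta=2$, it is $O(a_j^2/(Na_k)^2)$. So $N\partial^2_\delta F=O(1/(Na_k^2))=O(e^{-2\lambda t_k})$. Taylor's formula at $\delta=0$ gives (23). ∎

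### C.2 Response to one iteration

**Lemma 8.** *Fix $c\in\mathbf R^{d+1}$. For all $k<n$, $\Lambda_k(c)=O(1)$. For central $k$,*
$$\Lambda_k\big((v\cdot X_k)\,c\big)=\frac{\dot f}\lambda\,v\cdot c+o(1),\qquad\Lambda_k(c)=-\frac{\dot f}\lambda\,\ell\cdot A_*^{-1}c+o(1).$$

*Proof.* In this proof $\theta$ stands for $\theta^{(k)}$. By Lemma 7, it satisfies (18) with the same seed $\zeta$. For central $k$, both $a_k$ and $e^{-\alpha t_k}$ tend to $0$. Since $\alpha\le\lambda/4$,
$$a_je^{-\alpha(t_j-t_k)}=a_j^{1-\alpha/\lambda}a_k^{\alpha/\lambda}=o(a_j^{3/4}).\tag{24}$$

**Step 1: the time derivative.** Let $k$ be central. By Taylor's formula, $\Delta^*_j=b(\theta_j)-b(\vartheta_j)$ solves (21) with
$$h_j=Db(\theta_j)M_j(\theta_j)-DM_j(\theta_j)\Delta_j^*+\big(Db(\theta_j)-Db(\vartheta_j)\big)b(\vartheta_j)+O(1/N).$$
The first two terms form an $O(1)$ martingale difference, and the third is $O(a_je^{-\alpha t_j})$. So $\mathcal I[h]_j=o(a_j)$, by (I3) and (14). By (18), $\Delta^*_{k+1}=\lambda a_{k+1}\zeta+o(a_k)$. In view of (12), the source of $\Delta^*$ is $\lambda a_j\zeta+o(a_j)$.

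Moreover, $\overline{\nabla f(\theta_n)\cdot\Delta_n^*}=\dot f+o(1)$. This follows from Theorem 1, Lemma 7 and the moment bounds, because $\mu\mapsto-\kappa\langle\nabla f\cdot\nabla V_\mu,\mu\rangle$ is continuous on $\mathcal P_2$.

Now let $\Delta$ be any adapted solution of (21), with source $R$, and let $\mathsf r$ be a real number. Applying (22) with $\beta=3/4$ to $\Delta-\mathsf r\Delta^*/\lambda$ shows that
$$R_j=\mathsf r\,a_j\zeta+o(a_j^{3/4})\quad\Longrightarrow\quad\overline{\nabla f(\theta_n)\cdot\Delta_n}=\mathsf r\dot f/\lambda+o(1).\tag{25}$$

**Step 2: a perturbation proportional to the spread.** Let $h=0$ and $\Delta_{k+1}=(v\cdot X_k)c=a_{k+1}(v\cdot\zeta)c+o(a_k)$. The configuration $(v\cdot\zeta)c$ has zero average. By (12), (20) and (24),
$$R_j=a_j(v\cdot\zeta)\,\Pi_{t_j-t_{k+1}}c+o(a_j)=(v\cdot c)\,a_j\zeta+o(a_j^{3/4}).$$
Then (25) gives the first expansion.

**Step 3: a constant perturbation.** Let $k<n$ be arbitrary, $h=0$ and $\Delta_{k+1}=c$. Put $c_j=\Psi(t_j,t_{k+1})c$. The process $\Delta_j-c_j$ solves (21) from $0$, with forcing
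$$\big(Db(\theta_j)-Db(\vartheta_j)\big)c_j+DM_j(\theta_j)c_j+O(1/N).$$
By (I3), the last two terms contribute $O(a_je^{-\lambda t_k})$ to its source $R$. The first term is $O(a_j|c_j|)$, and contributes $O(a_j)$ by (14) and (20). Hence $\Lambda_k(c)=O(1)$, by (22).

Now let $k$ be central. Since $\bar\zeta=0$, we have $D^2b(\theta_*)[\zeta,c_j]=-\kappa\,\partial_{c_j}S(\theta_*)\zeta$. By (10) and (18), the first term of the forcing equals
$$-\kappa a_j\,\partial_{c_j}S(\theta_*)\zeta+O\big(a_j(a_j+e^{-\alpha t_j})|c_j|\big).$$
By (20) and (24), the error contributes $o(a_j)$ to the source. Using (12), we get
$$R_j=-\frac{\kappa a_j}N\sum_{k<l<j}\Pi_{t_j-t_{l+1}}\,\partial_{c_l}S(\theta_*)\zeta+o(a_j).$$
We replace $\Pi$ by $vv^T$ and extend the sum to all $l>k$. By (20), this costs $O(a_je^{-\alpha(t_j-t_k)})$, which is $o(a_j^{3/4})$. Note that $vv^T\partial_{c_l}S(\theta_*)\zeta=(\ell\cdot c_l)\zeta$.

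Duhamel's formula gives $c_l=e^{-\kappa A_*(t_l-t_{k+1})}c+O\big(e^{-\alpha t_k}e^{-2\alpha(t_l-t_k)}\big)$, so that $\frac\kappa N\sum_{l>k}c_l=A_*^{-1}c+o(1)$. Hence (25) applies with $\mathsf r=-\ell\cdot A_*^{-1}c$. As $c_n=o(1)$, the second expansion follows. ∎

### C.3 End of the proof of Theorem 2

For BbB, the vectors $M_k^{\rm ind}(\theta_k)^i$ are independent and centered given $(\mathsf p_k,\theta_k,x_k,y_k)$. By (11) and Lemma 7,
$$\Lambda_k\big(M_k^{\rm ind}(\theta_k)+M'_k(\theta_k)\big)=O(N^{-1/2}/a_k)=O(e^{-\lambda t_k}).$$
With $M_k^\circ$ as in the proof of Lemma 5, (23) therefore becomes, for each of the three schemes,
$$N(F-F_k)=\Lambda_k\big(M_k^\circ(\theta_k)\big)+O(e^{-\lambda t_k}).$$
We have $M^\circ_k(\theta_k)=M_k^\circ(\vartheta_k)+O(a_k)$, and the configuration $M_k^\circ(\vartheta_k)$ is constant. Lemma 8 extends to random vectors $c=O(1)$ by expanding them in a basis. Lemmas 7 and 8 thus give
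$$F-F_k=O(1/N)\qquad\text{for all }k<n.\tag{26}$$

Let $\mathsf u_k,\mathsf w_k$ be the functions of Section 2.2 which define $M_k^\circ$. They are the same for all neurons. Let $\mathsf c_k$ and $\mathsf B_k$ be the centered versions of $-\kappa\mathsf u_k\mathsf w_k$ and $-\kappa\mathsf u_k\nabla\mathsf w_k$, evaluated at $\theta_*$.

For central $k$, (18) gives $\bar X_k=o(a_k)$ and $X_k=(v\cdot X_k)v+o(a_k)$. By Taylor's formula,
$$M^\circ_k(\theta_k)=M_k^\circ(\vartheta_k)+(v\cdot X_k)\,\mathsf B_kv+o(a_k),\qquad M_k^\circ(\vartheta_k)=\mathsf c_k+o(1),$$
where the last error is a constant configuration. Lemmas 7 and 8 yield
$$N(F-F_k)=\frac{\dot f}\lambda\big(v\cdot\mathsf B_kv-\ell\cdot A_*^{-1}\mathsf c_k\big)+o(1)=-\frac{\kappa\dot f}\lambda(\mathscr Q_k-\mathbf E\mathscr Q_k)+o(1).\tag{27}$$

We use the Efron–Stein inequality in the following form [BLM13, Theorem 3.1]. If $W$ is a square-integrable function of independent variables, and $W_l$ is any square-integrable function of all of them except the $l$-th, then $\operatorname{Var}(W)\le\sum_l\mathbf E(W-W_l)^2$.

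Apply it to $W=F-\dot f\tau_N$ and the variables $\xi^i$ and $\omega_k$. To remove $\xi^i$, we replace it by $0$. To remove $\omega_k$, we replace $F$ by $F_k$ (with $F_k=F$ for $k\ge n$) and delete the $k$-th term of $\tau_N$, if there is one. The contributions are as follows.

- Each of the $N$ variables $\xi^i$ contributes $O(N^{-2})$, by Lemma 7.
- Each of the $O(N\sqrt{T_N})$ noncentral indices contributes $O(N^{-2})$, by (26).
- Each of the at most $NT_N$ central indices contributes $o(N^{-2})$, by (27).

Hence $\operatorname{Var}(W)=o(T_N/N)$, which is (8). Finally, $\tau_N$ is a sum of i.i.d. centered variables and $T_N=\log N/(2\lambda)$. By the classical CLT, $\sqrt{N/\log N}\,\tau_N$ converges in law to $\mathcal N(0,\varsigma^2)$. As $\tau_N$ does not depend on $(t,f)$, the joint convergence follows. ∎
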